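\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[page]{appendix}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newcommand{\real}{\mathbb R}
\newcommand{\snorm}[1]{\|#1\|}
\def\E{\operatorname{E}}
\def\Var{\operatorname{var}}
\def\Prob{\operatorname{pr}}
\def\bt{\beta^\ast}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the mean squared error bound\\ for the natural lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The natural lasso of Yu and Bien estimates the error variance of a linear model by the optimal value of the lasso problem. Their main theorem bounds its mean squared error for every standardized design and every coefficient vector. We give a one-page proof of this theorem. The triangle inequality reduces it to the case of a response that is pure noise, and in that case the Gaussian Poincar\'e inequality for even functions shows that the estimator is at least as accurate as the mean of the squared errors. No duality, optimality conditions or tail integration are needed. The proof removes a term from the bound and avoids a gap in the original argument. The same tools give a sharper form of the companion bound for the organic lasso.
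\end{abstract}

\section{Introduction}
Consider the Gaussian linear model
\begin{align}
  y = X\bt + \varepsilon, \qquad \varepsilon \sim N(0, \sigma^2 I_n),
  \label{eq:model}
\end{align}
in which $X \in \real^{n \times p}$ is fixed and $p \geq 2$ may far exceed $n$. Many estimators of $\sigma^2$ in this setting are built from the residuals of the lasso \citep{tibshirani1996}; see \citet{sun2012}, \citet{chatterjee2015} and the review by \citet{reid2016}. \citet{yu2019} use the optimal value of the lasso problem instead,
\begin{align}
  \hat\sigma^2_\lambda = \min_{\beta \in \real^p} \left( \frac{1}{n} \snorm{y - X\beta}_2^2 + 2\lambda \snorm{\beta}_1 \right),
  \label{eq:natural}
\end{align}
and call it the natural lasso. Their main result is Theorem 3 in the arXiv version, whose numbering we follow. It states that if the columns of $X$ satisfy $\snorm{X_j}_2^2 = n$, and if $\lambda = \sigma(2Mn^{-1}\log p)^{1/2}$ with $M > 1$, then
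\begin{align}
  \E\left\{ \left( \frac{\hat\sigma^2_\lambda}{\sigma^2} - 1 \right)^2 \right\}
  \leq \left\{ \left( 8M + 8\frac{p^{1-8M}}{\log p} \right)^{1/2} \frac{\snorm{\bt}_1}{\sigma} \left( \frac{\log p}{n} \right)^{1/2} + \left( \frac{2}{n} \right)^{1/2} \right\}^2.
  \label{eq:yb}
\end{align}

The argument of \citet{yu2019}, the only one we know of, compares $\hat\sigma^2_\lambda$ with the oracle $n^{-1}\snorm{\varepsilon}_2^2$ by convex duality. That comparison is available only on the event $\snorm{X^T\varepsilon}_\infty \leq n\lambda$, so a bound in probability must then be converted into a bound in expectation. The conversion is delicate. When $\bt = 0$, the right side of \eqref{eq:yb} is $2/n$, which is exactly the relative mean squared error of the oracle, and nothing is left over to pay for the complementary event.

In this paper we compare $\hat\sigma^2_\lambda$ with a different quantity: the same estimator computed from $\varepsilon$ in place of $y$. This comparison, given in Section \ref{sec:reduction}, is just the triangle inequality and holds for every value of $\varepsilon$. In Section \ref{sec:natural} we show that on pure noise the relative mean squared error is at most $2/n$. These two facts give \eqref{eq:yb} without the term $8p^{1-8M}/\log p$. Section \ref{sec:organic}, which is not needed for the main result, treats the organic lasso. Proofs are collected in the Appendices.

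\section{Reduction to pure noise} \label{sec:reduction}
Fix $\lambda > 0$, and for $z \in \real^n$ define
\begin{align}
  f(z) &= \min_{\beta \in \real^p} \left( \snorm{z - X\beta}_2^2 + 2n\lambda\snorm{\beta}_1 \right), \label{eq:f}\\
  g(z) &= \snorm{z}_2^2 - f(z) = \max_{\beta \in \real^p} \left( 2z^TX\beta - \snorm{X\beta}_2^2 - 2n\lambda\snorm{\beta}_1 \right). \label{eq:g}
\end{align}
Thus $n\hat\sigma^2_\lambda = f(y)$, while $g(\varepsilon)$ measures how much the lasso gains by fitting noise. The first lemma removes the signal from the problem.

\begin{lemma} \label{lem:shift}
  For all $X$, $\bt$ and $\varepsilon$, we have $|f(X\bt + \varepsilon) - f(\varepsilon)| \leq 2n\lambda\snorm{\bt}_1$.
\end{lemma}

Removing the signal creates a symmetry, since $f$ and $g$ are even functions and $\varepsilon$ is centered. The next lemma shows that this symmetry halves the constant in the Gaussian Poincar\'e inequality.

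\begin{lemma} \label{lem:poincare}
  Let $Z \sim N(0, I_n)$, and let $h: \real^n \to \real$ be locally Lipschitz, with $h$ and $\nabla h$ of at most polynomial growth. Then
  \begin{align}
    \Var\{h(Z)\} \leq \frac{1}{2}\E\snorm{\nabla h(Z)}_2^2 + \frac{1}{2}\snorm{\E\nabla h(Z)}_2^2.
    \nonumber
  \end{align}
  If $h$ is even, the last term is zero.
\end{lemma}

Lemma \ref{lem:poincare} is known, and we include its standard short proof for completeness. The even case appears in \citet{cordero2004}. The form above is Theorem 6.2 in the arXiv version of \citet{goldstein2017}, who apply it to projections of Gaussian vectors onto convex cones.

\section{Mean squared error of the natural lasso} \label{sec:natural}
We begin with the case of no signal. If the lasso is tuned to return zero on pure noise at least half of the time, then its optimal value is no less accurate than the oracle.

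\begin{proposition} \label{prop:null}
  If $\varepsilon \sim N(0, \sigma^2 I_n)$ and $\Prob(\snorm{X^T\varepsilon}_\infty \leq n\lambda) \geq 1/2$, then
  $\E[\{f(\varepsilon) - n\sigma^2\}^2] \leq 2n\sigma^4$.
\end{proposition}

For $\sigma = 1$, the proof is the single chain
\begin{align}
  \E\{(f - n)^2\} = \Var(f) + (\E g)^2 \leq \Var(f) + \Var(g) \leq 2\E f + 2\E g = 2n,
  \label{eq:chain}
\end{align}
in which $f$ and $g$ are evaluated at $\varepsilon$. The first inequality holds because $g$ vanishes at least half of the time, and the second comes from Lemma \ref{lem:poincare}. Combining the proposition with Lemma \ref{lem:shift} gives the main result.

\begin{theorem} \label{thm:natural}
  In model \eqref{eq:model}, let $\snorm{X_j}_2^2 \leq n$ for $j = 1, \ldots, p$. For every $\lambda \geq \sigma(2n^{-1}\log p)^{1/2}$,
  \begin{align}
    \E\left\{ \left( \frac{\hat\sigma^2_\lambda}{\sigma^2} - 1 \right)^2 \right\}
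    \leq \left\{ \frac{2\lambda\snorm{\bt}_1}{\sigma^2} + \left( \frac{2}{n} \right)^{1/2} \right\}^2.
    \label{eq:main}
  \end{align}
\end{theorem}

\begin{corollary}
  The bound \eqref{eq:yb} holds for every $M \geq 1$, even with the term $8p^{1-8M}/\log p$ deleted.
\end{corollary}
\begin{proof}
  Substitute $2\lambda = \sigma(8M)^{1/2}(n^{-1}\log p)^{1/2}$ in \eqref{eq:main}.
\end{proof}

\begin{remark}
  The proofs of Lemma \ref{lem:shift} and Proposition \ref{prop:null} use no special property of the $\ell_1$ norm. Hence \eqref{eq:main} holds with any norm in place of $\snorm{\cdot}_1$ there and in \eqref{eq:natural}, provided that $\lambda$ is at least a median of the dual norm of $n^{-1}X^T\varepsilon$.
\end{remark}

We close this section by comparing the proof with earlier work. \citet{yu2019} proceed in four steps: a duality bound on the distance to the oracle, a tail bound for $\snorm{X^T\varepsilon}_\infty$, an integration of the resulting tail, and a combination with the variance of the oracle. Their Appendix E carries this out for the organic lasso and states that the natural lasso is handled in the same way. The calculation ends with $p^{1-M}$ in place of the stated $p^{1-8M}$. Moreover, the integration, in the proof of their Theorem 18, applies their Corollary 17 to one estimator at a continuum of confidence levels, although $\lambda$ in that corollary changes with the level.

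For the natural lasso, this step would bound $\E\{(\hat\sigma^2_\lambda - n^{-1}\snorm{\varepsilon}_2^2)^2\}$ by a multiple of $\snorm{\bt}_1^2$, and no such bound holds. Indeed, if $\bt = 0$ and $|X_j^T\varepsilon| > n\lambda$, which has positive probability, then moving $\beta_j$ slightly away from zero in \eqref{eq:natural} shows that $\hat\sigma^2_\lambda < n^{-1}\snorm{\varepsilon}_2^2$. Lemma \ref{lem:shift} shows that the bound does hold, and holds surely, once the oracle is replaced by $n^{-1}f(\varepsilon)$.

The closest work in method is that of \citet{bellec2017}. They show that a bound on the prediction error of the lasso with probability $1/2$ yields a bound in expectation at the same $\lambda$, by Gaussian concentration about the median. Our use of an event of probability $1/2$, checked by a union bound, is the same as theirs. The splitting $\snorm{z}_2^2 = f(z) + g(z)$ is an instance of the decomposition of \citet{moreau1965}, and the gradient bounds \eqref{eq:grad} below are a familiar property of smooth nonnegative functions. What we add is the reduction to pure noise and the chain \eqref{eq:chain}, which produces the exact constant that \eqref{eq:yb} requires.

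\section{Mean squared error of the organic lasso} \label{sec:organic}
To obtain a choice of $\lambda$ that is free of $\sigma$, \citet{yu2019} also introduce the organic lasso,
\begin{align}
  \check\sigma^2_\lambda = \min_{\beta \in \real^p} \left( \frac{1}{n}\snorm{y - X\beta}_2^2 + 2\lambda\snorm{\beta}_1^2 \right).
  \nonumber
\end{align}
A squared norm does not satisfy the triangle inequality, so here we bound the bias and the variance separately. Lemma \ref{lem:poincare} controls the variance. For the bias we use the following fact, which says that the natural lasso can hardly be biased downward, whatever the signal.

\begin{lemma} \label{lem:bias}
  Under the conditions of Theorem \ref{thm:natural}, $\E(\hat\sigma^2_\lambda) \geq (1 - n^{-1})\sigma^2$.
\end{lemma}

\begin{theorem} \label{thm:organic}
  In model \eqref{eq:model}, let $\snorm{X_j}_2^2 \leq n$ for $j = 1, \ldots, p$. For every $\lambda \geq (2n^{-1}\log p)^{1/2}$,
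  \begin{align}
    \E\left\{ \left( \frac{\check\sigma^2_\lambda}{\sigma^2} - 1 \right)^2 \right\}
    \leq \left\{ 2\lambda\max\left( \frac{\snorm{\bt}_1^2}{\sigma^2}, \frac{1}{4} \right) + \left( \frac{2}{n} \right)^{1/2} \right\}^2.
    \nonumber
  \end{align}
\end{theorem}

Taking $\lambda = (2Mn^{-1}\log p)^{1/2}$ gives Theorem 12 of \citet{yu2019}. Their bound has the larger factor $(8M + 8p^{1-8M}/\log p)^{1/2}(n^{-1}\log p)^{1/2}$ in place of $2\lambda$, and $\sigma^{-1}\snorm{\bt}_1 + 1/4$ in place of $1/4$.

\begin{appendices}
\noindent
We take $\sigma = 1$ throughout. Nothing is lost, since dividing $(y, \bt, \lambda)$ by $\sigma$ divides $\hat\sigma^2_\lambda$ by $\sigma^2$, and dividing $(y, \bt)$ by $\sigma$ does the same to $\check\sigma^2_\lambda$. A function written without an argument inside $\E$, $\Var$ or $\Prob$ is evaluated at $\varepsilon$. Appendices \ref{app:lemmas}--\ref{app:natural} contain the entire proof of the main theorem.

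\section{Proof of Lemmas \ref{lem:shift} and \ref{lem:poincare}} \label{app:lemmas}
For Lemma \ref{lem:shift}, the substitution $\beta = \bt + \gamma$ in \eqref{eq:f} gives
\begin{align}
  f(X\bt + \varepsilon) = \min_{\gamma \in \real^p} \left( \snorm{\varepsilon - X\gamma}_2^2 + 2n\lambda\snorm{\bt + \gamma}_1 \right).
  \nonumber
\end{align}
At every $\gamma$, this objective is within $2n\lambda\snorm{\bt}_1$ of the one that defines $f(\varepsilon)$. The same is therefore true of the minima. \qed

\medskip
For Lemma \ref{lem:poincare}, expand $h = \sum_\alpha c_\alpha H_\alpha$ in the orthonormal basis of Hermite polynomials, where $H_\alpha$ has degree $|\alpha| = \alpha_1 + \cdots + \alpha_n$. Integration by parts gives $\E\{\partial_i h(Z) H_\alpha(Z)\} = (\alpha_i + 1)^{1/2}c_{\alpha + e_i}$, with $e_i$ the $i$th unit vector. By this and Parseval's identity,
\begin{align}
  \Var\{h(Z)\} = \sum_{|\alpha| \geq 1} c_\alpha^2, \qquad
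  \E\snorm{\nabla h(Z)}_2^2 = \sum_{|\alpha| \geq 1} |\alpha| c_\alpha^2, \qquad
  \snorm{\E\nabla h(Z)}_2^2 = \sum_{|\alpha| = 1} c_\alpha^2,
  \nonumber
\end{align}
and the inequality holds term by term. If $h$ is even, then $\nabla h$ is odd and has mean zero. \qed

\section{Proof of Proposition \ref{prop:null}} \label{app:null}
The functions $f$ and $g$ are even and nonnegative; for $g \geq 0$, take $\beta = 0$ in \eqref{eq:g}. Both are convex, $f$ as a partial minimum of a jointly convex function and $g$ as a maximum of affine functions. In particular, both are locally Lipschitz and are differentiable at almost every $z$. At such a point $g$ lies above its tangent plane, so for all $u \in \real^n$,
\begin{align}
  0 \leq f(z + u) = \snorm{z + u}_2^2 - g(z + u) \leq f(z) + u^T\nabla f(z) + \snorm{u}_2^2.
  \nonumber
\end{align}
Taking $u = -\nabla f(z)/2$, and then exchanging the roles of $f$ and $g$, we obtain
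\begin{align}
  \snorm{\nabla f}_2^2 \leq 4f, \qquad \snorm{\nabla g}_2^2 \leq 4g.
  \label{eq:grad}
\end{align}
Since $f(z)$ and $g(z)$ are at most $\snorm{z}_2^2$, Lemma \ref{lem:poincare} applies and gives $\Var(f) \leq 2\E f$ and $\Var(g) \leq 2\E g$.

If $\snorm{X^T\varepsilon}_\infty \leq n\lambda$, then $\varepsilon^TX\beta \leq n\lambda\snorm{\beta}_1$ for all $\beta$, and $g(\varepsilon) = 0$ by \eqref{eq:g}. Thus $\Prob(g > 0) \leq 1/2$. The Cauchy--Schwarz inequality now gives $(\E g)^2 \leq \E(g^2)/2$, that is, $(\E g)^2 \leq \Var(g)$.

This proves both inequalities in \eqref{eq:chain}. Both equalities follow from $\E f + \E g = \E\snorm{\varepsilon}_2^2 = n$. \qed

\section{Proof of Theorem \ref{thm:natural}} \label{app:natural}
Let $t = (2\log p)^{1/2}$, so that $n\lambda \geq n^{1/2}t$, and let $\Phi$ be the standard normal distribution function. Each $X_j^T\varepsilon$ is a centered normal variable with variance at most $n$. By the union bound and $p = e^{t^2/2}$,
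\begin{align}
  \Prob\left( \snorm{X^T\varepsilon}_\infty > n\lambda \right) \leq 2p\{1 - \Phi(t)\} = \left( \frac{2}{\pi} \right)^{1/2} \int_0^\infty e^{-ts - s^2/2}\,\mathrm{d}s.
  \nonumber
\end{align}
The integral decreases in $t$, so the bound is largest at $p = 2$, where it is less than $4\{1 - \Phi(1.17)\} < 0.49$. Hence Proposition \ref{prop:null} applies. With Lemma \ref{lem:shift} and Minkowski's inequality, it gives
\begin{align}
  \left[ \E\{(n\hat\sigma^2_\lambda - n)^2\} \right]^{1/2}
  \leq 2n\lambda\snorm{\bt}_1 + \left[ \E\{(f - n)^2\} \right]^{1/2}
  \leq 2n\lambda\snorm{\bt}_1 + (2n)^{1/2}.
  \nonumber
\end{align}
Dividing by $n$ and squaring yields \eqref{eq:main}. \qed

\section{Proof of Lemma \ref{lem:bias}}
For $\eta > 0$, the even function $(g + \eta)^{1/2}$ has gradient of length at most one, by \eqref{eq:grad}. Applying Lemma \ref{lem:poincare} and letting $\eta \to 0$ gives $\Var(g^{1/2}) \leq 1/2$. We have shown above that $\Prob(g > 0) \leq 1/2$, so $\{\E(g^{1/2})\}^2 \leq (\E g)/2$ by the Cauchy--Schwarz inequality. Therefore $\E g \leq 2\Var(g^{1/2}) \leq 1$.

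Next, since $f$ is convex and even,
\begin{align}
  2f(\varepsilon) \leq f(\varepsilon + X\bt) + f(\varepsilon - X\bt) = f(X\bt + \varepsilon) + f(X\bt - \varepsilon).
  \nonumber
\end{align}
Each of the last two terms is distributed as $n\hat\sigma^2_\lambda$. Hence $n\E(\hat\sigma^2_\lambda) \geq \E f = n - \E g \geq n - 1$. \qed

\section{Proof of Theorem \ref{thm:organic}}
Let $a = 2n\lambda\max(\snorm{\bt}_1^2, 1/4)$, and define
\begin{align}
  F(z) = \min_{\beta \in \real^p} \left( \snorm{X\bt + z - X\beta}_2^2 + 2n\lambda\snorm{\beta}_1^2 \right), \qquad G(z) = \snorm{z}_2^2 + a - F(z).
  \nonumber
\end{align}
Then $n\check\sigma^2_\lambda = F(\varepsilon)$. Writing $\mu = \E F - n$, we must show that
\begin{align}
  \Var(F) + \mu^2 \leq a^2 + 2n + 2a(2n)^{1/2}.
  \label{eq:goal}
\end{align}

We first bound the bias. Taking $\beta = \bt$ shows that $G \geq 0$, so $\mu \leq a$. The inequality $x^2 \geq x - 1/4$, applied to $x = \snorm{\beta}_1$, gives $F(\varepsilon) \geq n\hat\sigma^2_\lambda - n\lambda/2 \geq n\hat\sigma^2_\lambda - a$. By Lemma \ref{lem:bias}, it follows that $-a - 1 \leq \mu \leq a$.

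We next bound the variance. The functions $F$ and $G$ are nonnegative, they are convex for the same reasons as $f$ and $g$, and they sum to $\snorm{z}_2^2 + a$. The derivation of \eqref{eq:grad} therefore gives $\snorm{\nabla F}_2^2 \leq 4F$ and $\snorm{\nabla G}_2^2 \leq 4G$. Since $\nabla F(z) + \nabla G(z) = 2z$, we have $\E\nabla F = -\E\nabla G$, and Jensen's inequality gives $\snorm{\E\nabla F}_2^2 \leq 4\min(\E F, \E G)$. By Lemma \ref{lem:poincare},
\begin{align}
  \Var(F) \leq 2\E F + 2\min(\E F, \E G) = \min(4n + 4\mu,\; 2n + 2a).
  \label{eq:var}
\end{align}

If $|\mu| \leq a$, then \eqref{eq:goal} follows from the second bound in \eqref{eq:var}. Otherwise $m = -\mu$ lies in $(a, a + 1]$, so $\mu^2 - a^2 = (m - a)(m + a) \leq 2m$. Averaging the two bounds in \eqref{eq:var} with weights $2/3$ and $1/3$ gives
\begin{align}
  \Var(F) \leq \frac{2}{3}(4n - 4m) + \frac{1}{3}(2n + 2a) \leq \frac{10n}{3} - 2m.
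  \nonumber
\end{align}
Thus $\Var(F) + \mu^2 \leq a^2 + 2n + 4n/3$. Finally, $a \geq n\lambda/2$ implies $2a(2n)^{1/2} \geq 2n(\log 2)^{1/2} > 4n/3$, which proves \eqref{eq:goal}. \qed
\end{appendices}

\end{document}
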